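# The dimension-free iteration complexity of deterministic line search methods near nondegenerate nonsmooth minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many iterations a deterministic line search method needs, uniformly in the dimension, near a nondegenerate nonsmooth minimizer of a Lipschitz function. Nondegenerate means quadratic growth along a smooth manifold and sharp growth across it, with standard regularity of the subgradients. For accuracy $\varepsilon$ the answer is of order $\log^2(1/\varepsilon)$. The upper bound is attained by a three-term conjugate gradient method with arbitrary standard Wolfe steps, which needs no problem constants. The lower bound holds for every deterministic method that takes subgradients only in the initial level set, whatever its storage, when the subgradient at a kink is chosen adversarially. In contrast, two-term methods with exact steps need order $1/\varepsilon$ iterations on an explicit high-dimensional function, for every choice of real update parameters. All bounds count line searches, not the function evaluations inside them.

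**Keywords** Nonsmooth optimization · Three-term conjugate gradient method · Wolfe line search · Iteration complexity · Lower bound

**Mathematics Subject Classification** 90C30 · 65K05 · 90C60 · 49J52

## 1 Introduction

We study the unconstrained problem

$$\min f(x),\quad x\in R^n,$$

where $n$ is large and $f$ is locally Lipschitz continuous. A line search method generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

and builds $d_k$ from the gradients or subgradients $g_j$ at the iterates. Conjugate gradient methods [1, 2] use the two-term direction

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$

For example, the Dai–Yuan (DY) parameter [3] is $\beta_k^{DY}=\|g_k\|^2/d_{k-1}^Ty_{k-1}$, where $y_{k-1}=g_k-g_{k-1}$.

Three-term methods keep one more vector. Beale [4] kept a restart direction. Zhang et al. [5] used $y_{k-1}$ to enforce $g_k^Td_k=-\|g_k\|^2$, and Narushima et al. [6] turned this device into a general family. Liu et al. [7] proposed, among others, the TTRMIL direction

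$$d_k=-g_k+\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2}d_{k-1}-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}y_{k-1}, \tag{1.3}$$

and studied its global convergence and linear rate under the standard Wolfe line search. Their abstract asks only for a Lipschitz objective, while their analysis uses a Lipschitz gradient. This suggests two questions. What rate can a line search method achieve when only the objective is Lipschitz? Does the answer depend on the number of terms?

Conjugate subgradient methods go back to Wolfe [8] and Lemaréchal [9]. Lewis and Overton [10] observed that BFGS with Wolfe steps typically converges linearly on nonsmooth problems, whereas the gradient method can fail [11]. Recent convergence and failure results for BFGS are in [12]. For piecewise smooth functions, linear rates are known for methods whose storage grows with the number of pieces [13, 14].

The closest earlier work is that of Davis and Jiang [15]. For typical nonsmooth minimizers, their randomized method reaches accuracy $\varepsilon$ in $O(\log^3(1/\varepsilon))$ oracle calls, with a constant independent of $n$. It samples subgradients at auxiliary points, which may lie far above the current level. Kong and Lewis [16] studied such rates with an idealized oracle. These results do not say what is possible with subgradients taken only at the iterates of a descent method.

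In this paper we answer both questions for minimizers satisfying Assumption 4.1, which covers the nonsmooth minimizers considered in [15].

1. A three-term method, started near the minimizer and remaining near it, needs $O(\log^2(1/\varepsilon))$ iterations for every choice of Wolfe steps. The constant is independent of $n$ and of the number of smooth pieces, which may be infinite. Convexity is not required (Theorem 4.1).
2. With exact steps, every method of the form (1.2) needs order $1/\varepsilon$ iterations from a suitable starting point in dimension of order $1/\varepsilon$. The parameters $\beta_k$ are arbitrary real numbers. The same holds for the methods of [5–7], whose third term vanishes after an exact step (Theorem 5.1).
3. Every deterministic line search method that stays in the initial level set needs order $\log^2(1/\varepsilon)$ iterations in the worst case over functions, starting points, dimensions and subgradient choices. This includes full BFGS (Theorem 5.2).

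Thus a suitable third vector gives an exponential improvement, and further vectors cannot improve the order. Our third vector is an aggregate subgradient used as a restart direction. We do not decide whether $y_{k-1}$, with other coefficients, can replace it.

Section 2 states the method. Section 3 proves global convergence and Sect. 4 proves the rate. Section 5 compares the method with other line search methods through the two lower bounds.

## 2 Algorithm

Let $\partial_Bf(x)$ be the set of limits of gradients $\nabla f(x_i)$ with $x_i\to x$. Its convex hull is the Clarke subdifferential $\partial f(x)$, and $x$ is *stationary* if $0\in\partial f(x)$. We use the standard properties of $\partial f$ from [17]: it is locally bounded, has a closed graph, and satisfies the mean value theorem.

Let $0<\rho<\sigma<1$ and $g_k^Td_k<0$. A *Wolfe step* consists of $\alpha_k\ge0$ and $g_{k+1}\in\partial_Bf(x_{k+1})$ with

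$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k, \tag{2.1}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.2}$$

At a kink, $d_k$ need not decrease $f$. We therefore allow $\alpha_k=0$, provided that $g_{k+1}$ then maximizes $g^Td_k$ over $g\in\partial f(x_k)$. Such a null step counts as an iteration. For continuously differentiable $f$ this is exactly the standard Wolfe line search.

A Wolfe step exists whenever $f$ is bounded below. Indeed, let $\alpha_k$ minimize $f(x_k+\alpha d_k)-\rho\alpha g_k^Td_k$ over $\alpha\ge0$. Then (2.1) holds. The maximum of $g^Td_k$ over $\partial f(x_{k+1})$ is at least $\rho g_k^Td_k$, and it is attained in $\partial_Bf(x_{k+1})$.

The method stores a convex combination $p$ of recent subgradients and a scale $\tau>0$. Its direction is

$$d_k=\hat d-a_kg_k,\qquad a_k=\max\Big\{0,\ \frac{\tau+g_k^T\hat d}{\|g_k\|^2}\Big\}, \tag{2.3}$$

where $\hat d$ is either $d_{k-1}$ or the restart direction $-p$. We call the step *active* if $a_k>0$.

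**Algorithm 2.1**

*Step 0:* Choose $\rho$, $\sigma$, $x_0$ and $g_0\in\partial_Bf(x_0)$. Set $k:=0$.

*Step 1 (new cycle):* Set $\bar f:=f(x_k)$ and $m:=2$.

*Step 2 (new pass):* Set $p:=g_k$, $\tau:=1$ and $j:=0$.

*Step 3 (new round):* Set $\hat d:=-p$.

*Step 4:* If $g_k=0$, stop. Compute $d_k$ by (2.3) and take a Wolfe step. Set $\hat d:=d_k$ and $k:=k+1$.

*Step 5:* If $\bar f-f(x_k)\ge\tau/m$, go to Step 1.

*Step 6:* If $(p-g_k)^Tp\ge\tau$, replace $p$ by the shortest vector of the segment $[p,g_k]$ and set $j:=j+1$. In that case go to Step 3 if $j<m^2$, and otherwise set $m:=2m$ and go to Step 2.

*Step 7:* If the round has had fewer than $m$ active steps, go to Step 4. Otherwise set $\tau:=\tau/2$ and $j:=0$, and go to Step 3.

A round is *short* if it ends in Step 6 and *full* if it ends in Step 7. The rounds of a pass that have the same $\tau$ form a *stage*.

**Remark 2.1** For any line search, $g_k^Td_k\le-\tau$, with equality at active steps. The Wolfe conditions are invariant under rescaling of $d_k$, so one may normalize to $g_k^Td_k=-\|g_k\|^2$. By (2.2), an active step is followed within its round only by active steps, and for these

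$$a_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_k\|^2}\ge\frac{(1-\sigma)\tau}{\|g_k\|^2}. \tag{2.4}$$

Hence $d_k/a_k=-g_k+\beta_k^{DY}d_{k-1}$. A round is therefore a DY run started from $-p$.

**Remark 2.2** The update of $p$ is the aggregation of [8, 9]. Davis and Jiang [15] showed that it shrinks the normal component of $p$ geometrically when subgradients are sampled across the manifold of nonsmoothness. We cannot choose where to sample. The point of Lemma 4.2 below is that a DY run of bounded length forces the line search itself to produce a suitable subgradient.

## 3 Convergence analysis

**Assumption 3.1** The function $f$ is locally Lipschitz continuous, and the level set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.

This assumption is in force in Sects. 3 and 4.

Inactive steps occur only at the beginning of a round. There $d_k=-p$, $g_k^Tp\ge\tau$ and $g_{k+1}^Tp\le\sigma g_k^Tp$. Hence every round and every stage is finite. In an infinite cycle $\tau/m$ thus takes arbitrarily small values, and Step 5 shows that the iterate never moves during that cycle.

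**Lemma 3.1** *Suppose that the subgradients met so far in a pass have norms in $[1/M,M]$, where $M\ge1$. Put $\Gamma=10M^2\sqrt m$. Then*

$$\|d_k+p\|\le3M\sqrt m\,\tau,\qquad\|p\|^2\le\Gamma\tau,\qquad\|d_k\|\le7M\sqrt{m\tau}, \tag{3.1}$$

$$\|x_{k+1}-x_k\|\le\frac{7M}{\rho}\sqrt{\frac m\tau}\,\big(f(x_k)-f(x_{k+1})\big). \tag{3.2}$$

*A round has at most $m+1+\log_{1/\sigma}\Gamma$ steps. In a full round, the subgradients used in the last $m-1$ steps have a convex combination of norm at most*

$$\frac{12M^3}{(1-\sigma)\sqrt m}. \tag{3.3}$$

*Proof* After Step 2, and after an update of $p$, we have $g_k^Tp=\|p\|^2$. Every other subgradient used in (2.3) has failed the test of Step 6 with scale $\tau$ or $2\tau$. So $g_k^Tp\ge-2\tau$ in all cases. At an active step, (2.3) gives

$$\|d_k+p\|^2-\|\hat d+p\|^2=2a_k(\tau-g_k^Tp)-a_k^2\|g_k\|^2\le\frac{9\tau^2}{\|g_k\|^2}\le9M^2\tau^2 .$$

A round starts with $\hat d+p=0$ and has at most $m$ active steps. This proves the first bound in (3.1).

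After an active step, this bound and (2.2) give

$$g_{k+1}^Tp=-g_{k+1}^Td_k+g_{k+1}^T(d_k+p)\le4M^2\sqrt m\,\tau. \tag{3.4}$$

At the end of a full round we also have $\|p\|^2<g_{k+1}^Tp+\tau\le\Gamma\tau/2$. Updates do not increase $\|p\|$, and a pass starts with $\|p\|^2\le M^2$. Therefore $\|p\|^2\le\Gamma\tau$ throughout, and $g_k^Tp\le\Gamma\tau$ at the start of every round. The latter inequality bounds the number of inactive steps by $1+\log_{1/\sigma}\Gamma$.

The third bound in (3.1) follows from the first two and $\tau\le1$. Then (3.2) follows from (2.1) and $g_k^Td_k\le-\tau$.

Finally, number the active steps of a full round $0,\dots,m-1$. Then $\sum_{i=1}^{m-1}a_ig_i=d_0-d_{m-1}$ has norm at most $6M\sqrt m\,\tau$. By (2.4), $\sum_{i=1}^{m-1}a_i\ge m(1-\sigma)\tau/(2M^2)$. Division gives (3.3). □

Let $\xi=(p-g_k)^Tp\ge\tau$ in Step 6. Under the hypothesis of Lemma 3.1, the updated vector is

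$$p^+=p-\lambda(p-g_k),\qquad\lambda=\min\Big\{1,\frac{\xi}{\|p-g_k\|^2}\Big\}\ge\frac{\tau}{4M^2}. \tag{3.5}$$

In particular, $\|p^+\|^2\le\|p\|^2-\lambda\xi\le\|p\|^2-\tau^2/(4M^2)$.

**Theorem 3.1** *If Algorithm 2.1 stops or has an infinite cycle, then it has reached a stationary point. Otherwise, every cluster point of the starting points of the cycles is stationary. In particular, if $f$ is convex, the function values reach or converge to $\min f$.*

*Proof* Let $\bar x$ be nonstationary. By separation and the closed graph of $\partial f$, there are a unit vector $e$ and constants $\delta>0$, $M\ge1$ such that $e^Tg\ge1/M$ and $\|g\|\le M$ for all subgradients within distance $2\delta$ of $\bar x$.

Consider a cycle that starts within distance $\delta$ of $\bar x$. As long as it stays within distance $2\delta$, every convex combination of its subgradients has norm at least $1/M$. For large $m$, (3.3) then excludes full rounds, and there are at most $4M^4$ short rounds with $\tau=1$. Hence $m$ stays below a constant. Since $M^{-2}\le\|p\|^2\le\Gamma\tau$, the scale $\tau$ stays above a positive constant.

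The cycle must therefore end in Step 5 or travel a distance at least $\delta$. By Step 5 or by (3.2), it decreases $f$ by at least some $\eta>0$ that does not depend on the cycle. An infinite cycle makes no decrease, and $f$ is bounded below. The assertions follow. □

## 4 Convergence rate

For a manifold $\mathcal M$, let $P(x)$ be the point of $\mathcal M$ nearest to $x$, and let $\nu(x)=x-P(x)$. Let $N(x)$ be the orthogonal projector onto the normal space at $P(x)$, and let $t(x)$ be the gradient of $f|_{\mathcal M}$ at $P(x)$.

**Assumption 4.1** The local minimizer $x^*$, with value $f^*$, lies on a $C^2$ manifold $\mathcal M$ of dimension less than $n$. There are a constant $M\ge1$ and an open set $U\ni x^*$ on which $\nu$, $N$ and $t$ are defined and $M$-Lipschitz. For all $x,x'\in U$ and $g\in\partial f(x)$,

$$\|g\|\le M,\qquad g^T\nu(x)\ge\|\nu(x)\|/M, \tag{4.1}$$

$$\|g-N(x)g-t(x)\|\le M\|\nu(x)\|, \tag{4.2}$$

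$$\|\nu(x')-\nu(x)-N(x)(x'-x)\|\le M\|x'-x\|\big(\|x'-x\|+\|\nu(x)\|\big), \tag{4.3}$$

$$M^{-1}\big(\|\nu(x)\|+\|t(x)\|^2\big)\le f(x)-f^*\le M\big(\|\nu(x)\|+\|t(x)\|^2\big). \tag{4.4}$$

**Remark 4.1** Assumption A of [15] implies Assumption 4.1 when $\dim\mathcal M<n$. It provides quadratic growth and a $C^4$ manifold on which $f$ is $C^4$. It also provides the aiming inequality (4.1) and strong (a)-regularity, which gives (4.2); see [15, Sect. 3]. Inequality (4.3) is Taylor's formula for $P$. For (4.4), the mean value theorem and (4.1) show that $f(x)-f(P(x))$ is comparable to $\|\nu(x)\|$, and quadratic growth shows that $f(P(x))-f^*$ is comparable to $\|t(x)\|^2$.

By [15], if $f_0$ is locally Lipschitz and semialgebraic, then Assumption A holds at every local minimizer of $f_0(x)+w^Tx$ for almost every $w$. It also holds for sufficiently smooth, properly decomposable functions with strict complementarity and quadratic growth, a class that includes nondegenerate max functions.

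By (4.1), $f$ increases at rate at least $1/M$ in every normal direction from a point of $\mathcal M\cap U$, so it is not differentiable there. Applying (4.1) off $\mathcal M$ and taking limits, we get $\|g\|\ge1/M$ for all $g\in\partial_Bf(x)$ with $x\in U$. Thus Lemma 3.1 applies in $U$.

In the next two lemmas we consider a pass whose iterates lie in $U$. We denote its starting point by $z$ and put

$$\Delta=f(z)-f^*,\qquad N=N(z),\qquad T=I-N.$$

The letter $C$ denotes constants that depend only on $M$, $\rho$ and $\sigma$. In particular, they do not depend on $m$ or $n$. By (4.2) and the Lipschitz conditions,

$$\|Tg-t(z)\|\le C\big(\|x-z\|+\|\nu(z)\|\big),\qquad x\in U,\ g\in\partial f(x). \tag{4.5}$$

**Lemma 4.1** *If $\Delta\le1$, then every scale $\tau$ of the pass satisfies $\Delta\le Cm\tau$.*

*Proof* Let $\tau_1$ be the largest power of $1/2$ with $\Gamma\tau_1\le1/(4M^2)$. Then $1/\tau_1\le C\sqrt m$, so the claim holds for $\tau>\tau_1$.

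Let $\tau\le\tau_1$. When the stage with scale $\tau$ begins, the decrease of $f$ in the pass is less than $2\tau/m$, by Step 5. By (3.2), the path up to that time has length at most $C\sqrt\tau$. The part of this path before the stage with scale $\tau_1$ has length at most $C\sqrt{m/\tau_1}\,\tau/m\le C\tau$.

By (4.1), all subgradients on this first part satisfy

$$g^T\nu(z)\ge\|\nu(z)\|/M-C\tau .$$

When the stage with scale $\tau_1$ begins, $p$ is a convex combination of them, and $\|p\|\le1/(2M)$ by (3.1). Hence $\|\nu(z)\|\le C\tau$.

Now apply (4.5) to the subgradients that form $p$ when the stage with scale $\tau$ begins. We obtain $\|t(z)\|\le\|p\|+C\sqrt\tau\le C\sqrt{m\tau}$. The claim follows from (4.4). □

**Lemma 4.2** *There is a constant $m_0$, depending only on $M$, $\rho$ and $\sigma$, with the following property. If $m\ge m_0$ and $\Delta\le m^{-2}$, then every stage of the pass has fewer than $m^2$ short rounds.*

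*Proof* Consider any time at which the test of Step 5 has just failed with scale $\tau$. By Lemma 4.1, $\Delta\le\sqrt{\Delta}\sqrt{Cm\tau}\le C\sqrt{\tau/m}$. Together with (3.2) and (4.4), this shows that all iterates $x$ of the pass so far satisfy

$$\|x-z\|+\|\nu(x)\|\le C\sqrt{\tau/m}. \tag{4.6}$$

By (4.5), their subgradients satisfy $\|T(p-g)\|\le C\sqrt{\tau/m}$. Since $\|p\|\le Cm^{1/4}\sqrt\tau$, a sufficiently large $m_0$ gives

$$|(p-g)^TTp|\le\tau/4. \tag{4.7}$$

At the end of a short round, (3.5) and (4.7) yield

$$\|Np^+\|^2\le\|Np\|^2-2\lambda(\xi-\tau/4)+\lambda\xi\le\|Np\|^2-\frac{\tau^2}{8M^2}. \tag{4.8}$$

We claim that at the end of a full round, before $\tau$ is halved,

$$\|Np\|\le C\sqrt m\,\tau. \tag{4.9}$$

This proves the lemma. Indeed, by (4.8) the first stage has at most $8M^4$ short rounds, and by (4.8) and (4.9) every later stage has at most $Cm$. Both numbers are less than $m^2$ for large $m_0$.

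To prove (4.9), number the active steps of the round $x_0\to x_1\to\dots\to x_m$. Put $b=Np$ and $\nu_i=\nu(x_i)$. There is a number $E=C\sqrt m\,\tau$ such that

$$|g_i^Tb|\le E\quad(1\le i\le m), \tag{4.10}$$

$$\|N(x_i)d_i+b\|\le E,\qquad\|\nu_{i+1}-\nu_i+\alpha_ib\|\le\alpha_iE\quad(0\le i<m). \tag{4.11}$$

For (4.10), Step 6 and (3.4) give $-\tau\le g_i^Tp\le4M^2\sqrt m\,\tau$, while (4.7) gives $|g_i^TTp|\le\|p\|^2+\tau/4$. For (4.11), use $\|Nd_i+b\|\le\|d_i+p\|$, the Lipschitz continuity of $N(\cdot)$, and (4.3). The error terms are controlled by (4.6) and $\|d_i\|\sqrt{\tau/m}\le7M\tau$.

**Case 1** ($\nu_1=0$). If $\alpha_1>0$, put $w=\nu_2/\alpha_1$. If $\alpha_1=0$, put $w=N(x_1)d_1$. In both situations $\|w+b\|\le E$ and

$$g_2^Tw\ge\|w\|/M. \tag{4.12}$$

For $\alpha_1>0$ this is (4.1). For $\alpha_1=0$, let $\tilde g\in\partial f(x_1)$ be a limit of subgradients at $x_1+sd_1$ as $s\downarrow0$. By (4.3), $\nu(x_1+sd_1)/s\to w$, so $\tilde g^Tw\ge\|w\|/M$. By (4.2), $g_2$ and $\tilde g$ have the same tangential component at $x_1$. The rule for null steps gives $g_2^Td_1\ge\tilde g^Td_1$, and (4.12) follows.

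Now (4.10) and (4.12) give $(\|b\|-E)/M\le g_2^Tw\le2ME$. This proves (4.9).

**Case 2** ($\nu_1\ne0$). Suppose that $\|b\|\ge(16M^4+1)E$. For $1\le i\le m$ put $S_i=\alpha_1+\dots+\alpha_{i-1}$. By (4.11), $\|\nu_i-\nu_1+S_ib\|\le S_iE$. Hence $16M^4S_iE\le\|\nu_1\|+\|\nu_i\|$, and (4.10) gives

$$|g_j^T(\nu_i-\nu_1)|\le2MS_iE\le\frac{\|\nu_1\|+\|\nu_i\|}{8M^3},\qquad1\le j\le m.$$

Taking $j=1$ and using (4.1), we get $\|\nu_1\|\le2M^2\|\nu_i\|$. Taking $j=i$, we then get

$$g_i^T\nu_1\ge\frac{\|\nu_i\|}{M}-\frac{3\|\nu_i\|}{8M}\ge\frac{\|\nu_1\|}{4M^3}.$$

So every convex combination of $g_1,\dots,g_m$ has norm at least $1/(4M^3)$. For large $m_0$ this contradicts (3.3). Thus (4.9) holds in this case too. □

**Theorem 4.1** *Let Assumptions 3.1 and 4.1 hold. There are constants $\delta_0,C>0$, depending only on $M$, $\rho$ and $\sigma$, with the following property. Suppose that a cycle begins at iteration $k_0$, that $f(x_{k_0})-f^*\le\delta_0$, and that $x_k\in U$ for all $k\ge k_0$. Then, for every choice of Wolfe steps and every $\varepsilon\in(0,1/2]$,*

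$$f(x_k)-f^*\le\varepsilon\qquad\text{for all }k\ge k_0+C\log^2(1/\varepsilon). \tag{4.13}$$

*Proof* Let $\bar m\ge\max\{2,m_0\}$ be a fixed power of two, and put $\delta_0=\bar m^{-2}$. By Lemma 4.2, $m$ never exceeds $\bar m$ after iteration $k_0$.

While $f(x_k)-f^*>\varepsilon$, Lemma 4.1 limits each pass to $C\log(1/\varepsilon)$ stages. Each stage has at most $\bar m^2$ rounds, and Lemma 3.1 bounds their length. So a cycle lasts at most $C\log(1/\varepsilon)$ iterations, unless accuracy $\varepsilon$ is reached first.

When a cycle ends at $x_k$, Step 5 and Lemma 4.1 give

$$\bar f-f(x_k)\ge\frac\tau m\ge\frac{f(x_k)-f^*}{C\bar m^2}.$$

Hence every cycle reduces the gap by a fixed factor, and $C\log(1/\varepsilon)$ cycles suffice. □

If $\Omega\subset U$ and $f(x_0)-f^*\le\delta_0$, we may take $k_0=0$. If we only know that $x_k\to x^*$, as is assumed in [7], then either $x_k=x^*$ eventually or a suitable $k_0$ exists. For convex $f$, the convergence $x_k\to x^*$ follows from Theorem 3.1 whenever the minimizer is unique.

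## 5 Comparison with other line search methods

Our comparison is by worst-case bounds; we report no numerical experiments. Both examples below are the sum of a positive definite quadratic and a sublinear function of separate variables $v$. They satisfy Assumption 4.1 with $x^*=0$, $f^*=0$, $\mathcal M=\{v=0\}$, $M=20$ and $U$ the open unit ball. Their initial level sets lie in $U$. So Theorem 4.1 applies to them with $k_0=0$ once the initial gap is at most $\delta_0$.

### 5.1 Two-term methods

We use a function of the type tested in [10],

$$f(u,v)=\tfrac12u^2+\|v\|_A,\qquad\|v\|_A=\sqrt{v^TAv},\qquad(u,v)\in R\times R^{n-1}, \tag{5.1}$$

where $A$ is diagonal with distinct entries in $[1,4]$.

**Theorem 5.1** *Let $0<\varepsilon\le1/100$, $K=\lfloor1/(100\varepsilon)\rfloor$ and $n\ge K+2$. Let $u_0=2\sqrt\varepsilon$ and $\|v_0\|_A=2\varepsilon$, where $v_0$ has no zero entry. Let $d_0=-g_0$, let each later $d_k$ be any nonzero vector in $\operatorname{span}\{g_k,d_{k-1}\}$, and let $x_{k+1}$ minimize (5.1) on the line $x_k+Rd_k$. Then $f$ is differentiable at $x_k$ and*

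$$f(x_k)>\varepsilon\qquad\text{for all }k\le K.$$

*If the $d_k$ are descent directions and $\rho\le(1-\sqrt{8\varepsilon})/2$, then these $K$ steps are Wolfe steps.*

*Proof* By induction, $v_k=\pi(A)v_0$ for a polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. Since $A$ has more than $K$ distinct eigenvalues, $v_k\ne0$ for $k\le K$. So $f$ is differentiable at $x_k$, $\|g_k\|\ge1$, and $g_k^Td_{k-1}=0$. Also $f(x_k)\le4\varepsilon$, so $|u_k|\le r:=\sqrt{8\varepsilon}$.

Let $c_k$ be the $u$-component of $d_k/\|d_k\|$. We use the orthogonality of $g_k$ and $d_{k-1}$, as in Powell's analysis of the Fletcher–Reeves method [18]. It gives $c_k^2\le c_{k-1}^2+u_k^2/\|g_k\|^2$. Hence $c_k^2\le8\varepsilon K<1/9$ for $k<K$. With $s_k=\|v_{k+1}-v_k\|_A$, it follows that

$$|u_{k+1}-u_k|\le3\sqrt{\varepsilon K}\,s_k\le0.3\,s_k. \tag{5.2}$$

Put $h_k=\|v_k\|_A$, $\omega_k=1-v_k^TAv_{k+1}/(h_kh_{k+1})\ge0$ and $F_k=f(x_k)-f(x_{k+1})$. Since $g_{k+1}^Td_k=0$,

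$$F_k=\tfrac12(u_{k+1}-u_k)^2+h_k\omega_k,\qquad-\alpha_kg_k^Td_k=(u_{k+1}-u_k)^2+(h_k+h_{k+1})\omega_k. \tag{5.3}$$

Moreover, $|h_k-h_{k+1}-F_k|\le r|u_{k+1}-u_k|\le0.3\,rs_k$. Using $F_k,h_{k+1}\le4\varepsilon$, we obtain

$$s_k^2=(h_k-h_{k+1})^2+2h_kh_{k+1}\omega_k\le16\varepsilon F_k+s_k^2/9 .$$

Thus $\sum_{k<K}s_k^2\le72\varepsilon^2$. By (5.2) and the Cauchy–Schwarz inequality,

$$|u_k-u_0|\le3\sqrt{72}\,K\varepsilon\sqrt\varepsilon\le0.26\sqrt\varepsilon,\qquad k\le K.$$

Therefore $f(x_k)\ge u_k^2/2>\varepsilon$.

Finally, $h_{k+1}-h_k\le rs_k\le r(h_k+h_{k+1})$. So (5.3) gives $F_k\ge-\tfrac12(1-r)\alpha_kg_k^Td_k$, which implies (2.1). Condition (2.2) holds because $g_{k+1}^Td_k=0$. □

In (1.3), and in the other three-term directions of [5–7], the coefficient of the third vector is a multiple of $g_k^Td_{k-1}$. Theorem 5.1 therefore covers all of them.

### 5.2 Arbitrary deterministic methods

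By a *deterministic line search method* we mean any rule of the following kind. It chooses an arbitrary $d_k\in R^n$ from the information gathered so far. It is shown the entire function $\alpha\mapsto f(x_k+\alpha d_k)$ and chooses $\alpha_k$ with $f(x_{k+1})\le f(x_0)$. It then receives some $g_{k+1}\in\partial_Bf(x_{k+1})$ that maximizes $g^Td_k$.

This model allows exact, Armijo and Wolfe steps, nonmonotone steps within $\Omega$, and unlimited storage. The proof uses the classical devices of a resisting oracle and a tridiagonal quadratic [19, 20]. What is added is a bound on the coefficients that a method can use while remaining in $\Omega$.

**Theorem 5.2** *Let $K\ge4$ be an integer and $n=2K^2+K+3$. For every deterministic line search method on $R^n$, there are a convex function $f$ satisfying Assumptions 3.1 and 4.1 with $M=20$, and an admissible choice of the subgradients, such that*

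$$f(x_0)-f^*=2^{-4K}\qquad\text{and}\qquad f(x_k)-f^*\ge2^{-6K-5}\quad\text{for all }k\le K^2.$$

*Proof* Put $L=K^2$, $\delta=2^{-4K}$ and $r=\sqrt\delta/2$. Write $x=(u,w,v)\in R^{K+1}\times R^L\times R^{L+2}$, and let $e_{-1},e_0,\dots,e_L$ be an orthonormal basis of the last factor. Up to a rigid motion, the function will be

$$f(x)=\tfrac12u^TQu+\tfrac12\|w\|^2+h(v),\qquad h(v)=\max\Big\{\|v\|,\ \max_{0\le j\le L}q_j^Tv\Big\}. \tag{5.4}$$

Here $Q$ is tridiagonal with diagonal $(5,\dots,5,4)$ and off-diagonal entries $-2$. Its eigenvalues lie in $[1,9]$. The starting point is

$$u_0=r(1,2^{-1},\dots,2^{-K}),\qquad w_0=0,\qquad v_0=\tfrac\delta2e_{-1}.$$

Note that $Qu_0=(4r,0,\dots,0)$.

We first treat methods for which $d_k$ is the sum of a vector in $\operatorname{span}\{g_0,\dots,g_k\}$ and a vector in the $w$-factor.

*(a) Choice of the vectors $q_k$.* Let $V_k=\operatorname{span}\{e_{-1},\dots,e_{k-1}\}$, and let $Y_k$ consist of the unit sphere of $V_k$ together with $q_0,\dots,q_{k-1}$. Inductively, $v_k$ and the $v$-component of $d_{k-1}$ lie in $V_k$. Among the maximizers of $q^Tv_k$ over $Y_k$, choose $\bar q_k$ with the largest inner product with that component. For $k=0$ this means $\bar q_0=e_{-1}$. Put

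$$q_k=\begin{cases}\bar q_k+e_k,&\text{if }\bar q_k\text{ is a unit vector},\\ \bar q_k+e_k/K,&\text{if }\bar q_k=q_j\text{ for some }j<k,\end{cases}$$

and return $g_k=(Qu_k,w_k,q_k)$. In the first case call $q_k$ a root, and in the second a child of $q_j$. Then $2\le\|q_k\|^2\le3$.

For $j\ge k$, the projection of $q_j$ onto $V_k$ is either some $q_i$ with $i<k$ or a vector of norm at most one. So later choices do not change $h$ on $V_k$. All line restrictions shown to the method are therefore those of (5.4), and $f(x_0)=\delta$. For the same reason, $g_k$ lies in $\partial f(x_k)$ and has the largest slope along $d_{k-1}$.

We check that $g_k\in\partial_Bf(x_k)$. If $q_i$ and $q_j$ have different roots, and the root $q_l$ of $q_j$ is the later one, then $q_i^Tq_j=q_i^T\bar q_l\le\sqrt3$. If they have the same root, then $q_i^Tq_j$ is the squared norm of their last common ancestor. Hence, among all unit vectors and all $q_j$, the function $q\mapsto q^Tq_k$ is maximized exactly at $q_k$ and its descendants. Each descendant differs from $q_k$ by a nonzero vector with nonnegative coordinates. So $q_k$ is an extreme point of $\partial h(v_k)$, and $g_k$ is an extreme point of $\partial f(x_k)=\operatorname{conv}\partial_Bf(x_k)$.

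*(b) A bound on the coefficients.* There are numbers $\gamma_{kj}$ with

$$v_k=v_0+\sum_{j<k}\gamma_{kj}q_j,\qquad u_k=u_0+\sum_{j<k}\gamma_{kj}Qu_j. \tag{5.5}$$

Fix $j<k$. We construct $z\in V_k$ with $z^Tq_j=1$ and $z^Tq_i=0$ for all other $i<k$, one coordinate at a time. The coordinates before $j$ are zero, and $|z_j|\le K$. Let $j<i<k$. If $q_i$ is a root, then $z_i=-z^T\bar q_i$ is bounded by the norm of the preceding coordinates. If $q_i$ is a child, then $z^T\bar q_i\in\{0,1\}$ and $|z_i|\le K$. Hence $\|z\|^2\le K^22^{k-j}$.

Now we use the level set condition. It gives $\|v_k\|\le f(x_k)\le\delta$, so

$$|\gamma_{kj}|=|z^T(v_k-v_0)|\le\frac{2^{(k-j)/2}}{\Lambda},\qquad\Lambda:=\frac1{2K\delta}\ge18\cdot4^K. \tag{5.6}$$

The last inequality holds because $4^K\ge36K$ for $K\ge4$.

*(c) The quadratic part.* By (5.5), $u_k=\pi_k(Q)u_0$, where $\pi_k(\lambda)=1+\lambda\sum_{j<k}\gamma_{kj}\pi_j(\lambda)$. For complex $|\lambda|\le\Lambda$, induction and (5.6) give

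$$|\pi_k(\lambda)|\le1+\sum_{j<k}2^{(k-j)/2}4^j\le4^k .$$

Let $k\le L$. By Cauchy's estimate, the coefficient of $\lambda^i$ in $\pi_k$ is at most $4^L\Lambda^{-i}$ in absolute value. Since $\|u_0\|\le2r$ and $9/\Lambda\le4^{-K}/2$, the terms of degree greater than $K$ contribute to $u_k$ a vector of norm at most

$$2r\,4^L\sum_{i>K}(9/\Lambda)^i\le2r\,4^{-K}2^{-K}\le r2^{-K-1}.$$

For $1\le i\le K$, the last coordinate of $Q^iu_0$ is zero. The last coordinate of $u_0$ is $r2^{-K}$. Hence $\|u_k\|\ge r2^{-K-1}$, and

$$f(x_k)\ge\tfrac12\|u_k\|^2\ge2^{-6K-5}.$$

*(d) Arbitrary directions.* Let a general method start at the origin. We give it the function $x\mapsto f(x_0+Ox)$ and define the orthogonal matrix $O$ gradually, on the span of the subgradients and directions seen so far.

When $d_k$ has a component orthogonal to this span, we map that component isometrically onto the $(k+1)$st axis of the $w$-factor. This axis is orthogonal to all earlier images, since their $w$-components involve only the first $k$ axes. When a new subgradient of (5.4) has a component orthogonal to the earlier images, we choose for that component a preimage of equal norm orthogonal to the current span. At the end we extend $O$ to an orthogonal matrix.

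All answers are consistent with the final function, and the directions $Od_k$ have the form treated in (a)–(c). Assumptions 3.1 and 4.1 are invariant under rigid motions. □

Theorems 4.1 and 5.2 show that, for each fixed $M\ge20$, the worst-case local iteration complexity of deterministic line search methods, taken over all dimensions, is $\Theta(\log^2(1/\varepsilon))$.

**Remark 5.1** The level set condition is the cause of the lower bound on (5.4). Apply $x_{k+1}=x_k-\alpha_kg_k$ with $\ell$ steps of size $1/5$, followed by $\ell$ steps whose sizes decrease by the factor $5/6$. The first phase contracts $(u,w)$ by $(4/5)^\ell$, and the second does not expand it. If $\|v_k\|\le3\alpha_k$, then

$$\|v_{k+1}\|^2\le\|v_k\|^2-2\alpha_k\|v_k\|+3\alpha_k^2\le6\alpha_k^2,$$

so $\|v_{k+1}\|\le3\alpha_{k+1}$. Hence $f(x_{2\ell})=O((5/6)^\ell)$ with an absolute constant. On these functions, a method allowed to leave $\Omega$ reaches the accuracy of Theorem 5.2 in $O(K)$ iterations.

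## References

1. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. **49**, 409–436 (1952)
2. Fletcher, R., Reeves, C.M.: Function minimization by conjugate gradients. Comput. J. **7**, 149–154 (1964)
3. Dai, Y.H., Yuan, Y.: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. **10**, 177–182 (1999)
4. Beale, E.M.L.: A derivation of conjugate gradients. In: Lootsma, F.A. (ed.) Numerical Methods for Nonlinear Optimization, pp. 39–43. Academic Press, London (1972)
5. Zhang, L., Zhou, W., Li, D.H.: A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. IMA J. Numer. Anal. **26**, 629–640 (2006)
6. Narushima, Y., Yabe, H., Ford, J.A.: A three-term conjugate gradient method with sufficient descent property for unconstrained optimization. SIAM J. Optim. **21**, 212–230 (2011)
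7. Liu, J.K., Feng, Y.M., Zou, L.M.: Some three-term conjugate gradient methods with the inexact line search condition. Calcolo **55**, 16 (2018)
8. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Study **3**, 145–173 (1975)
9. Lemaréchal, C.: An extension of Davidon methods to non differentiable problems. Math. Program. Study **3**, 95–109 (1975)
10. Lewis, A.S., Overton, M.L.: Nonsmooth optimization via quasi-Newton methods. Math. Program. **141**, 135–163 (2013)
11. Asl, A., Overton, M.L.: Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions. arXiv:1711.08517 (2017)
12. Xie, Y.: BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599 (2026)
13. Han, X.Y., Lewis, A.S.: Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization. SIAM J. Optim. **33**, 36–62 (2023)
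14. Zhang, Z., Sra, S.: Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465 (2025)
15. Davis, D., Jiang, L.: A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064 (2022)
16. Kong, S., Lewis, A.S.: Lipschitz minimization and the Goldstein modulus. arXiv:2405.12655 (2024)
17. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
18. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
19. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
20. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
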